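# Simultaneous Perturbation Stochastic Approximation with Holding in Place of Resetting

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simplest way to confine a simultaneous perturbation stochastic approximation (SPSA) estimator to a domain is to discard every step that would leave it. For $\pm1$ perturbations we show that the success of this rule is decided by the measurement noise. Let the domain be compact and smooth, let the constrained problem have a single stationary point, and let the noise have bounded moments and bounded conditional densities. Then the estimator converges from every initial value. At an interior minimizer, under the usual gain condition, all moments of the error have the rate known for resetting. Convergence persists if the noise decays polynomially more slowly than the perturbations, and can fail once it decays equally fast. At a boundary minimizer the rate depends on the law of the noise. For white Gaussian noise, a strongly convex cost, a smooth convex domain, a randomized start, and a large gain, the scheme of order $2m$ attains $O(k^{-m/(2m+1)})$ in every $L_q$. In a planar example, an arbitrarily small contamination of the Gaussian law prevents the $L_2$-error from being $o(k^{-1/4})$, for every order and every gain $a/k$.**

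***Index Terms*—Boundary layers, entropy production, rate of moments, recursive estimation, truncation.**

## I. Introduction

This paper examines a truncation rule for Spall's SPSA method [18] that Gerencsér considered and set aside in [6]. There the estimator is kept in a compact set $D_0$ by resetting: when a step would leave $D_0$, the recursion returns to its initial value. One could instead discard the step and keep the current value. We call this *holding*. It needs no good initial value and costs one membership test per iteration. The objection, raised in the remark after [6, (15)], is that the associated ordinary differential equation (ODE) may lead from the current value into the boundary, so that steps would be discarded forever. We ask whether this really happens.

In SPSA the measurement noise is divided by the size of the perturbation, so a single step is almost pure noise. Near the boundary the estimator performs a fast random walk, and discarding its outward steps creates a force. This force is in general oblique, but we prove that its time average is asymptotically orthogonal to the boundary. On a smooth domain with one stationary point, any noise with bounded moments and bounded conditional densities therefore makes holding safe (Theorem 2.1). If the noise is no larger than the perturbations, the objection is valid (Theorem 2.2).

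Holding also makes sense when the minimizer is on the boundary, a case excluded in [6]. In Section IV we show that, for strongly convex problems with white Gaussian noise, a randomized start, and a large gain, it retains the rate that is minimax without constraints [16]. For other noise laws the averaged force may be tilted by an angle of the order of the perturbation size. We prove in an example that the resulting bias destroys the rate, whatever the order of the difference scheme.

The classical theory of truncated recursions assumes that the ODE stays in the domain (cf. [13]) or uses a projection (cf. [12], [17]). The bounds for projected zero-order methods in [1] involve the noise only through its second moment, in contrast to what we find for holding. Projections can be avoided with the gradients of the constraints [9], or with repeated membership tests in each iteration [15].

The closest results concern chains whose randomness is chosen by the designer. Zhang, Liang, and Charikar [19] bound hitting times for a Langevin method that discards infeasible steps and is dominated by injected isotropic Gaussian noise. Diaconis, Lebeau, and Michel [5] analyze a driftless walk with rejection along finitely many directions in a polytope. They observe that the boundary condition does not hold pointwise, and obtain it from the Dirichlet form; see also [3]. These arguments rest on reversible Markov chains. In Theorem 2.1 the noise need not be Gaussian, centered, stationary, or mixing.

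We borrow several ideas. Conditioning on the noise, so that only the random signs remain, follows [4] and [6, Th. 2.2]. The use of entropy production to prove local equilibrium goes back to [7]. That the errors of SPSA can act like annealing noise was noted in [14], and our control of the cooling in Section IV is modeled on [8].

## II. The Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$-norm. The symbol $O_M$ is explained in the Appendix. Constants $C$ may change from line to line. The elements of $\{-1,1\}^p$ are called sign vectors.

A function $L$ with gradient $G$ is to be minimized over a compact set $D_0\subset\mathbb R^p$, which is the closure of its interior. Fix an integer $m\ge1$ and constants $a,c,\gamma>0$, and put $a_k=a/k$, $c_k=c/k^\gamma$.

*Condition 2.1:* $L$ has $2m+1$ bounded continuous derivatives in an open set containing all points $\theta+t\Delta$, where $\theta\in D_0$, $|t|\le mc$, and $\Delta$ is a sign vector.

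Let $(\Delta_k)$ be independent, uniformly distributed sign vectors. With measurement errors $\epsilon_n$, Spall's estimator of $G(\theta)$ is
$$\frac{L(\theta+c_k\Delta_k)-L(\theta-c_k\Delta_k)+\epsilon_{2k-1}-\epsilon_{2k}}{2c_k}\,\Delta_k .$$
This estimator ($m=1$) and the estimators of order $2m$ in [6, Sec. IV] have the form
$$H(k,\theta)=\big(\ell_k(\theta,\Delta_k)+k^{-\nu}z_k/c_k\big)\Delta_k, \tag{1}$$
$$|\ell_k(\theta,\Delta)-\Delta^TG(\theta)|\le Cc_k^{2m}. \tag{2}$$
Here $\ell_k$ is the noise-free difference formula, which is exact for quadratic $L$. The term $k^{-\nu}z_k$ is a fixed linear combination of the errors of iteration $k$. The standard case is $\nu=0$; we allow $\nu\ge0$ in order to find out how much noise is needed. The initial value $\theta_0\in D_0$ and the sequences $(z_k)$ and $(\Delta_k)$ are always assumed to be mutually independent.

*Holding:* Put $\theta_k^+=\theta_{k-1}-a_kH(k,\theta_{k-1})$ and
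$$\theta_k=\theta_k^+\ \text{ if }\theta_k^+\in D_0,\qquad \theta_k=\theta_{k-1}\ \text{ otherwise.} \tag{3}$$
The noise enters a step with the factor
$$s_k=a_kk^{-\nu}/c_k=(a/c)\,k^{g-1},\qquad g=\gamma-\nu. \tag{4}$$

*Condition 2.2:* $(z_k)$ is $M$-bounded. For some $B$ and all $k$, the conditional law of $z_k$ given $(z_j)_{j\ne k}$ has a density bounded by $B$.

This holds for an i.i.d. sequence with a bounded density and finite moments, and for the sum of such a sequence and any $M$-bounded sequence independent of it. It also holds for a stationary Gaussian sequence whose spectral density is bounded away from zero.

When $\partial D_0$ is smooth, let $n(\theta)$ denote the inner unit normal. A point $\theta\in D_0$ is *stationary* if $G(\theta)=0$, or if $\theta\in\partial D_0$ and $G(\theta)$ is a positive multiple of $n(\theta)$.

*Condition 2.3:* $D_0$ has a $C^2$ boundary and contains exactly one stationary point $\theta^*$.

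Then $\theta^*$ is the unique minimizer, and we write $L^*=L(\theta^*)$. Uniqueness is automatic for strictly convex $L$ on convex $D_0$, but convexity is not required.

*Theorem 2.1:* Assume Conditions 2.1–2.3 and $0<g<1/2$. Then, for every initial value and all $\delta,r>0$,
$$P(|\theta_k-\theta^*|>\delta)=O(k^{-r}). \tag{5}$$
In particular, $\theta_k\to\theta^*$ almost surely. Suppose in addition that $\theta^*$ is an interior point and that the smallest eigenvalue $\alpha$ of the Hessian at $\theta^*$ satisfies $a\alpha>\beta/2$, where $\beta=\min(4m\gamma,1-2g)$. Then almost surely only finitely many steps are discarded, and
$$\theta_k-\theta^*=O_M(k^{-\beta/2}). \tag{6}$$

*Remark:* For $\nu=0$, the rate and the gain condition are those of [6, Ths. 2.1 and 4.1]. The hypotheses are not nested. We need Condition 2.3 and a density, but no invariant set for the ODE and no restriction on $\theta_0$. The user can supply the density by adding an independent uniform variable to $z_k$.

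*Remark:* The force caused by holding is not orthogonal step by step. At a boundary point the mean step is, to leading order, proportional to $E[\Delta\operatorname{sgn}(n^T\Delta)]$. For $n=(4/5,3/5)^T$ this vector is $(1,0)^T$.

The requirement $g>0$ cannot be relaxed.

*Theorem 2.2:* Let $p=2$ and $g\le0$, and let $(z_k)$ be bounded by a constant. There are a disc $D_0$, a strictly convex quadratic $L$ with minimizer $\theta^*\in\operatorname{int}D_0$, and a nonempty open set of initial values from which every realization of $(\theta_k)$ stays bounded away from $\theta^*$.

## III. The Analysis

*Step 1—A Random Walk in a Half-Space:* We first freeze the noise, omit the drift, and flatten the boundary. Let $n$ be a unit vector and let $\zeta_1,\dots,\zeta_N$ be real numbers with $|\zeta_j|\le Z$. Put
$$h=\sqrt p\,Z,\qquad v^2=\sum_j\zeta_j^2,\qquad \eta_j=\zeta_jn^T\Delta_j .$$
Let $Y_0\in[0,3h]$ be independent of the signs, with a density bounded by $B_0$. Define
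$$\chi_j=1\{Y_{j-1}+\eta_j\ge0\},\qquad Y_j=Y_{j-1}+\eta_j\chi_j .$$

*Lemma 3.1:* Every $Y_j$ has a density bounded by $B_0$. If $v\ge24h$, then
$$E\sum_{j=1}^N\zeta_j\Delta_j\chi_j=\lambda n+w,\qquad \lambda\ge v/8,\quad |w|\le Ch^{1/3}v^{2/3}(1+\mathcal H)^{1/2}, \tag{7}$$
where $w\perp n$, $\mathcal H=\log(B_0(N+3)h)$, and $C$ depends only on $p$.

*Proof:* Write $\rho=\rho_{j-1}$ and $F=F_{j-1}$ for the density and the distribution function of $Y_{j-1}$. Put $e=|\eta_j|$, so that $e\le h$ and $Ee^2=\zeta_j^2$. Given $e$, the sign of $\eta_j$ is symmetric. Hence $\rho_j=E(\rho^++\rho^-)/2$, where for $y\ge0$
$$\rho^+(y)=\rho(y+e),\qquad \rho^-(y)=\rho(y)1_{y<e}+\rho(y-e)1_{y\ge e}.$$
This proves the first claim.

Discarded steps are negative, so $Y_N\ge(\sum\eta_j)^+$. The sum is symmetric, with variance $v^2$ and fourth moment at most $3v^4$. Hölder's inequality gives $EY_N\ge v/4$, and therefore $\lambda=EY_N-EY_0\ge v/8$. Also, $EY_j^2-EY_{j-1}^2\le\frac32\zeta_j^2$, whence $EY_N\le2v$.

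To estimate $w$ we need two bounds. The first concerns occupation times. For $b\ge0$, define $f$ on $[0,\infty)$ by $f(0)=f'(0)=0$ and $f''=(4h)^{-1}1_{[b-2h,b+2h]}$. Then $0\le f(y)\le y$. Given $Y_{j-1}=y$ and $e$, the mean increment of $f(Y)$ is $\frac12[f(y+e)+f(y-e)]-f(y)$ if $y\ge e$, and $\frac12[f(y+e)-f(y)]$ otherwise. It is nonnegative, and at least $e^2/(16h)$ when $|y-b|\le h$. Thus
$$\sum_j\zeta_j^2\,P(|Y_{j-1}-b|\le h)\le32hv. \tag{8}$$

The second bound concerns entropy. For $\phi(x)=x\log x$ we have $\int\phi(\rho^+)+\int\phi(\rho^-)=2\int\phi(\rho)$, and by Pinsker's inequality
$$\frac{\phi(x)+\phi(y)}2-\phi\Big(\frac{x+y}2\Big)\ge\frac{(x-y)^2}{4(x+y)} .$$
By convexity, step $j$ therefore decreases $\int\phi(\rho)$ by at least $I_j/4$, where
$$I_j=E\int\frac{(\rho^+-\rho^-)^2}{\rho^++\rho^-}.$$
Initially this integral is at most $\log B_0$. At the end it is at least $-\log((N+3)h)$, because $Y_N\le(N+3)h$. Hence
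$$\sum_jI_j\le4\mathcal H. \tag{9}$$

By the symmetry of $\Delta_j$,
$$E\,\zeta_j\Delta_j\chi_j=\tfrac12E\big[\zeta_j\Delta_j\operatorname{sgn}(\eta_j)F(e)\big]. \tag{10}$$
If $F(e)$ is replaced by a constant multiple of $e$, the right-hand side becomes parallel to $n$, since $E\Delta_j\Delta_j^T=I$. It remains to bound the error of this replacement.

Put $R=h^{2/3}v^{1/3}\ge2h$ and $W(y)=(1-y/R)^+$. Then
$$\int(\rho^--\rho^+)W=\int\rho(y)\big[W(y+e)+1_{y<e}W(y)-1_{y\ge e}W(y-e)\big]dy .$$
The bracket differs from $2\cdot1_{y<e}-(2e/R)1_{y\le R}$ by at most $e/R$, and only where $y\le h$ or $|y-R|\le h$. The Cauchy–Schwarz inequality gives
$$2E\Big|F(e)-\frac eRF(R)\Big|\le\big(2I_jF(R+h)\big)^{1/2}+\frac{|\zeta_j|}R\big[F(h)+P(|Y_{j-1}-R|\le h)\big].$$
Multiply by $|\zeta_j|$ and sum over $j$. Covering $[0,R+h]$ by intervals of length $2h$, we get $\sum\zeta_j^2F_{j-1}(R+h)\le CRv$ from (8). Now (8)–(10) yield
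$$|w|\le C\big[(\mathcal HRv)^{1/2}+hv/R\big],$$
which proves (7). ∎

*Step 2—A Descent Inequality:* The next lemma says that holding cannot appreciably increase a function that strictly decreases along the inner normal.

*Lemma 3.2:* Assume Conditions 2.1–2.3 and $0<g<1/2$, and put $\kappa=\min(g,1/2-g)/5$. Let $V$ be $C^2$ near $D_0$, with $n^T\nabla V<0$ on $\partial D_0$, and let $Q>1$. For every $r$, with probability $1-O(K^{-r})$,
$$V(\theta_j)-V(\theta_i)+\sum_{k=i+1}^ja_k(G^T\nabla V)(\theta_{k-1})\le CK^{-\kappa} \tag{11}$$
simultaneously for all $K\le i\le j\le QK$.

*Proof:* Let $K$ be large, and put $N=\lceil K^\kappa\rceil$, $Z=N^{1/4}$, $h=\sqrt p\,Z$. For $K<k\le2QK$, replace $z_k$ by an independent uniform variable on $[-1,1]$ whenever $|z_k|>Z$. By $M$-boundedness this changes the trajectory with probability $O(K^{-r})$. The density bound survives with $B+1/2$ in place of $B$. We may thus assume $|z_k|\le Z$. Since $a_k/s_k\to0$, step $k$ then has length at most $2hs_k$.

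Let $\mathcal F_k$ be generated by $\theta_0$ and $(z_j,\Delta_j)_{j\le k}$. Let $d$ be the signed distance to $\partial D_0$, positive inside. It is $C^2$ near the boundary.

We divide time into episodes. Suppose that an episode begins with step $k$, and put $x=\theta_{k-1}$. If $d(x)>2hs_k$, the episode consists of this step alone and is called *free*. Otherwise put $n=\nabla d(x)$ and $\zeta_j=-z_{k+j}s_{k+j}/s_k$ for $0\le j\le N$, and consider the event
$$S=\{|n^T\Delta_k|\ge1/2,\ \zeta_0n^T\Delta_k\ge0\}.$$
On $S$ the episode consists of steps $k,\dots,k+N$. Off $S$ it consists of step $k$ alone. The ends of the episodes are stopping times. Let $\xi$ denote the left-hand side of (11) taken over one episode. Then $|\xi|\le CNZs_K$.

A free step is never discarded. Since $\Delta_k$ is independent of $z_k$ and $\mathcal F_{k-1}$ jointly, (2) and Taylor's formula give
$$E(\xi\mid\mathcal F_{k-1})\le C(a_Kc_K^{2m}+Z^2s_K^2). \tag{12}$$

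We claim that $E(\xi\mid\mathcal F_{k-1})\le0$ for all other episodes. Let $\mathcal G$ be generated by $\mathcal F_{k-1}$ and $z_{k+1},\dots,z_{k+N}$. The Paley–Zygmund inequality and symmetry give $P(S\mid\mathcal G)\ge3/32$. Given $\mathcal G$, the variable $z_k$ still has a bounded density. Hence, given $\mathcal G$ and $S$,
$$Y_0=d(x)/s_k+\zeta_0n^T\Delta_k\in[0,3h]$$
has a density bounded by $B_0=22(B+1)$. Start the walk of Step 1 from $Y_0$, using the signs $\Delta_{k+j}$.

As long as the walk and the algorithm have discarded the same steps, $d(\theta_{k+j}^+)/s_k$ differs from $Y_{j-1}+\eta_j$ (from $Y_0$, if $j=0$) by at most
$$\delta=C(Na_K/s_K+N^2Z^2s_K)=O(N^{-5/2}).$$
The two terms account for the drift and the curvature. All decisions therefore agree unless $Y_0$ or one of the $Y_{j-1}+\eta_j$ lies in $[-\delta,\delta]$. By the density bound of Lemma 3.1, this has probability $O(N^{-3/2})$. A disagreement changes the displacement by $O(NZs_k)$. Thus, if $v\ge24h$,
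$$E(\theta_{k+N}-x\mid\mathcal G,S)=s_k\big(\lambda n+w+O(Z)\big), \tag{13}$$
with $\lambda$ and $w$ as in (7).

Each $|z_j|$ exceeds $1/(4B+2)$ with conditional probability at least $1/2$ given the past. By Azuma's inequality, $v^2\ge N/C$ outside a $\mathcal G$-measurable event whose probability given $\mathcal F_{k-1}$ is at most $e^{-N/C}$. When $v^2\ge N/C$, we have $h/v=O(N^{-1/4})$, so $|w|=o(v)$ by (7). Moreover, $n^T\nabla V(x)\le-1/C$, and $\xi$ equals the inner product of $\nabla V(x)$ with the displacement, up to $O(s_k)$. Off $S$ we have $|\xi|\le CZs_k$. Altogether,
$$E(\xi\mid\mathcal F_{k-1})\le s_k\big(-\sqrt N/C+CZ+CNZe^{-N/C}\big)<0,$$
as claimed.

There are at most $QK$ episodes. By (12), the positive parts of their conditional means add up to $O(K^{-\kappa})$. The centered variables are martingale differences bounded by $CNZs_K$, and $K(NZs_K)^2=O(K^{-7\kappa})$. By Azuma's inequality, all their partial sums lie in $[-K^{-\kappa},K^{-\kappa}]$ with probability $1-O(K^{-r})$. Incomplete episodes at $i$ and $j$ contribute $O(NZs_K)$. This proves (11). ∎

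*Step 3—A Lyapunov Function:* The cost itself need not satisfy the boundary condition of Lemma 3.2, so we modify it in a thin layer. Fix $\delta>0$ and put $D_\delta=\{\theta\in D_0:L(\theta)\ge L^*+\delta\}$. Near the boundary write $n=\nabla d$. Choose a smooth function $\mu$ with $\varepsilon\le\mu-(n^TG)^+\le2\varepsilon$ there, and set
$$V=L+\frac\tau3\,\mu\,\big((1-d/\tau)^+\big)^3 .$$
On $D_0$ we have $\nabla V=G-\mu((1-d/\tau)^+)^2n+O(\tau)$. Hence $n^T\nabla V\le-\varepsilon+O(\tau)$ on the boundary. Where $d\ge\tau$ we have $G^T\nabla V=|G|^2$, and where $0\le d\le\tau$,
$$G^T\nabla V\ge|G|^2-\big((n^TG)^+\big)^2-C\varepsilon-O(\tau).$$
The compact set $D_\delta$ contains no stationary point. So $|G|^2$ is positive on it, and $|G|^2-((n^TG)^+)^2$ is positive on $D_\delta\cap\partial D_0$. Taking first $\varepsilon$ and then $\tau$ small, we obtain, for some $b>0$,
$$n^T\nabla V<0\ \text{ on }\partial D_0,\qquad |V-L|\le\delta\ \text{ on }D_0,\qquad G^T\nabla V\ge b\ \text{ on }D_\delta .$$

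Choose $Q$ so that $ab\log Q$ exceeds the oscillation of $V$ on $D_0$. Given a large $k$, put $K=\lceil k/Q\rceil$ and suppose that (11) holds. Then $\theta_K,\dots,\theta_k$ cannot all lie in $D_\delta$. Applying (11) from the last of them outside $D_\delta$, we get $L(\theta_k)\le L^*+4\delta$. Since $\delta$ is arbitrary and the minimizer is unique, (5) follows.

*Step 4—Moments at an Interior Minimizer:* By (5) and $a_kH=O_M(s_k)$, step $k$ is discarded with probability $O(k^{-r})$ for every $r$. The Borel–Cantelli lemma shows that this happens finitely often.

Fix $q\ge2$ and put $u_k=\|\theta_k-\theta^*\|_q$. Choose $\alpha''<\alpha'<\alpha$ with $2a\alpha''>\beta$. For $\theta$ near $\theta^*$ and large $k$,
$$|\theta-a_kG(\theta)-\theta^*|\le(1-\alpha'a_k)|\theta-\theta^*|.$$
The conditional mean of $H(k,\theta_{k-1})$ given the past is $G(\theta_{k-1})+O(c_k^{2m})$. Lemma 5.1 of the Appendix and (5) therefore give
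$$u_k^2\le\big((1-\alpha'a_k)u_{k-1}+Ca_kc_k^{2m}\big)^2+Cs_k^2\le\Big(1-\frac{2a\alpha''}k\Big)u_{k-1}^2+Ck^{-1-\beta}.$$
By induction $u_k^2=O(k^{-\beta})$. This completes the proof of Theorem 2.1. ∎

*Proof of Theorem 2.2:* The mechanism is the familiar jamming of coordinate search at a constraint (cf. [10]). Use orthonormal coordinates $(v_1,v_2)$ along the two diagonals. A tentative step changes one coordinate $v_i$ by $-a_k(2\partial_iL\pm\sqrt2\,k^gz_k/c)$. Let $D_0$ be the unit disc and let
$$L=\frac\lambda2(v-v^*)^T\begin{pmatrix}1&6\\6&40\end{pmatrix}(v-v^*),\qquad v^*=(-0.2,\,0.8)^T .$$
The set $\{v\in D_0:v_1\ge0.79,\ v_2\ge0.59\}$ has nonempty interior. On it $v_1\le0.81$ and $v_2\le0.62$, so both partial derivatives are at most $-0.07\lambda$. For large $\lambda$, every tentative step from this set increases a coordinate. The set is therefore never left. ∎

## IV. Minimizers on the Boundary

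Theorem 2.1 gives convergence to a minimizer on the boundary, but no rate. We now study the rate, taking $\nu=0$ and $0<\gamma<1/2$.

*Condition 4.1:* $D_0$ is convex, and the Hessian of $L$ is at least $\alpha I$ on $D_0$, with $\alpha>0$. For every $\theta\in D_0$ there are a sign vector $\Delta$ and $t>0$ such that $\theta+t\Delta\in\operatorname{int}D_0$.

The last requirement strengthens the one in [5, Def. 1.1]. It holds for every convex body with a $C^1$ boundary and for every coordinate box. The minimizer $\theta^*$ may lie anywhere in $D_0$.

*Theorem 4.1:* Assume Conditions 2.1 and 4.1. Let the $z_k$ be independent $N(0,\sigma^2)$ variables with $\sigma>0$, let $\theta_0$ have a bounded density, and let $1/(4m+2)\le\gamma<1/2$. There is an $a_0$, depending on $L,D_0,m,c,\sigma$, such that for $a\ge a_0$
$$L(\theta_k)-L^*=O_M(k^{-(1-2\gamma)}),\qquad \theta_k-\theta^*=O_M(k^{-(1-2\gamma)/2}). \tag{14}$$

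For $\gamma=1/(4m+2)$ the error is $O_M(k^{-m/(2m+1)})$. The Gaussian assumption cannot be dropped.

*Theorem 4.2:* There are a problem with $p=2$ satisfying Conditions 2.1, 2.3, and 4.1, and constants $R,\varepsilon_0>0$, with the following property. Let the $z_k$ be independent with law
$$(1-\varepsilon)N(0,1)+\varepsilon N(0,R^2),\qquad 0<\varepsilon<\varepsilon_0 .$$
Then for all $m\ge1$, $a,c>0$, $0<\gamma<1/2$, and every initial distribution,
$$\limsup_kk^{\gamma}E|\theta_k-\theta^*|>0,\qquad \limsup_kk^{1/4}\|\theta_k-\theta^*\|_2>0. \tag{15}$$

*Remark:* With Spall's scheme and $\gamma=1/6$, the contamination thus turns an error of order $k^{-1/3}$ into one that is not $o(k^{-1/6})$. We do not prove a matching upper bound for non-Gaussian noise, and we do not determine the best $a_0$.

*Proof of Theorem 4.1:* Define
$$s=\sigma a_k/c_k,\qquad T=T_k=s^2/(2a_k),\qquad U=(L-L^*)/T .$$
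Thus $T_k$ is a constant multiple of $k^{2\gamma-1}$, and both $a_k/s$ and $s/T$ tend to zero. Let $\pi=\pi_k$ be the probability density on $D_0$ proportional to $e^{-U}$. We shall show that the density of $\theta_{k-1}$ relative to $\pi_k$ stays bounded in $L_2(\pi_k)$.

In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\pi)$. The estimates hold for large $k$. Their constants do not depend on $a$, although the threshold for $k$ may.

*Step 1—Approximate Reversibility:* Let $\varphi_s$ be the $N(0,s^2)$ density. Given $\theta_{k-1}=x$ and $\Delta_k=\Delta$, the tentative value is $y=x+t\Delta$, where $t$ has density
$$\Lambda=\varphi_s(t)\exp\Big(-\frac{t\ell}{2T}-\frac{a_k\ell^2}{4T}\Big),\qquad \ell=\ell_k(x,\Delta).$$
For $x,y\in D_0$ we compare it with
$$\bar\Lambda=\varphi_s(t)\exp\Big(-\frac{L(y)-L(x)}{2T}-\frac{a_k}{8T}\big[(\Delta^TG(x))^2+(\Delta^TG(y))^2\big]\Big).$$
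Put $\delta_k=a_k+sc_k^{2m}/T=a_k+2c_k^{2m+1}/\sigma$. By the assumption on $\gamma$, $\delta_k^2\le C/k$. Taylor's formula and (2) give
$$|\log(\Lambda/\bar\Lambda)|\le C\delta_k(1+t^2/s^2),\qquad |\log(\bar\Lambda/\varphi_s)|\le o(1)(1+|t|/s).$$
Integrating over those $t$ for which $y\in D_0$, we obtain, uniformly in $x$ and $\Delta$,
$$\int\bar\Lambda\,dt\le\frac32,\qquad \int(\Lambda/\bar\Lambda-1)^2\bar\Lambda\,dt\le\frac Ck. \tag{16}$$

Let $M$ be the measure $\pi(x)\bar\Lambda\,dx\,dt$, restricted to $x,y\in D_0$ and averaged over $\Delta$. It is symmetric in $x$ and $y$. Define a self-adjoint operator $A$ by
$$\langle f,Af\rangle=\mathcal E(f)=\tfrac12\int(f(y)-f(x))^2dM .$$
On each line parallel to $\Delta$, the kernel $\pi\bar\Lambda$ has the form $\varphi_s(t)v(x)v(y)$ and is therefore positive semidefinite. Thus $\int f(x)f(y)\,dM\ge0$, and (16) gives $0\le A\le3/2$. Consequently,
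$$\|(I-A)f\|^2\le\|f\|^2-\tfrac12\mathcal E(f),\qquad \mathcal E((I-A)f)\le\mathcal E(f).$$

Let $h\pi$ and $h'\pi$ be the densities of $\theta_{k-1}$ and $\theta_k$. By induction on $k$ they exist and are bounded. For every $f$,
$$\langle h'-h,f\rangle=\int h(x)\big(f(y)-f(x)\big)\frac\Lambda{\bar\Lambda}\,dM .$$
Hence $h'=(I-A)h+e$, where by (16) $|\langle e,f\rangle|\le Ck^{-1/2}\|h\|\,\mathcal E(f)^{1/2}$. Applying this with $f=e$ and with $f=(I-A)h$, we get
$$\|h'\|^2\le\Big(1+\frac Ck\Big)\|h\|^2-\frac14\mathcal E(h),\qquad \mathcal E(h')\le2\mathcal E(h)+\frac Ck\|h\|^2. \tag{17}$$

*Step 2—Two Functional Inequalities:* We split a function into a smooth part and a small remainder, in the spirit of [5, Lemma 2.3].

*Lemma 4.1:* For all $f\in L_2(\pi)$,
$$\operatorname{Var}_\pi f\le\frac C{a_k}\mathcal E(f),\qquad \int Uf^2\pi\le C\|f\|^2+\frac C{a_k}\mathcal E(f). \tag{18}$$

*Proof:* We first show that
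$$\mathcal B(f):=s^{-p}\iint_{x,y\in D_0,\ |y-x|\le s}(f(y)-f(x))^2\pi(x)\,dx\,dy\le C\mathcal E(f).$$
By Condition 4.1, compactness, and convexity, there is $r_0>0$ with the following property. For each $x\in D_0$ there is a sign vector $\Delta$ such that the ball with center $x+t\Delta$ and radius $r_0t$ lies in $D_0$ for $0\le t\le r_0$.

Fix a basis $\Delta^1,\dots,\Delta^p$ of sign vectors and write $y-x=\sum t_i\Delta^i$, with $|t_i|\le Cs$. If $C_1$ is a large constant and $C_1s\le t\le2C_1s$, then the path
$$x,\quad x+t\Delta,\quad x+t\Delta+t_1\Delta^1,\quad\dots,\quad y+t\Delta,\quad y$$
lies in $D_0$. Its $p+2$ edges are parallel to sign vectors and have length $O(s)$. Along them $\bar\Lambda\ge1/(Cs)$, and $\pi$ changes by a bounded factor. Bound $(f(y)-f(x))^2$ by $p+2$ times the sum of the squared increments, average over $t$, and integrate over $x,t_1,\dots,t_p$. For fixed $\Delta,t,t_1,\dots,t_p$, each vertex is a translate of $x$, so each edge contributes at most $C\mathcal E(f)$.

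Next let $\psi$ be a smooth probability density supported in $\operatorname{int}D_0$. Put $\lambda=s/\operatorname{diam}D_0$ and
$$\tilde f(x)=\lambda^{-p}\int f(y)\,\psi\Big(\frac{y-(1-\lambda)x}\lambda\Big)dy .$$
By convexity, only points $y\in D_0$ with $|y-x|\le s$ occur. Since $\int\nabla\psi=0$, the Cauchy–Schwarz inequality gives
$$\|f-\tilde f\|^2+s^2\|\nabla\tilde f\|^2\le C\mathcal B(f)\le C\mathcal E(f).$$
As $T/s^2=1/(2a_k)$, Theorem 5.1 of the Appendix bounds $\operatorname{Var}_\pi\tilde f$ and $\operatorname{Ent}_\pi\tilde f^2$ by $C\mathcal E(f)/a_k$. The first inequality of (18) follows.

The contraction of ratio $1/2$ about $\theta^*$ maps $D_0$ into itself and, by convexity, at least halves $U$. A change of variables therefore gives
$$\int e^{U/2}\pi\le2^p. \tag{19}$$
By (24) of the Appendix, $\int U\tilde f^2\pi\le2\operatorname{Ent}_\pi\tilde f^2+C\|\tilde f\|^2$. For the remainder $f-\tilde f$ we use $U\le C/T\le C/a_k$. This proves the second inequality. ∎

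*Step 3—Cooling:* Put $X_k=\|h\|^2$. We have $1\le T_k/T_{k+1}\le1+1/k$ and $\sup U/k\to0$. Hence $\pi_k/\pi_{k+1}\le1+2U/k$. By (17) and the second inequality of (18), for $a\ge1$,
$$X_{k+1}\le\|h'\|^2+\frac2k\int Uh'^2\pi\le\Big(1+\frac Ck\Big)X_k-\Big(\frac14-\frac Ca\Big)\mathcal E(h).$$
The first inequality of (18) gives $\mathcal E(h)\ge a(X_k-1)/(Ck)$. For sufficiently large $a$ it follows that $X_{k+1}\le(1-1/k)X_k+Ca/k$. So $(X_k)$ is bounded, and by (19),
$$E\exp\frac{L(\theta_{k-1})-L^*}{4T_k}\le(2^pX_k)^{1/2}=O(1).$$
Together with $L(\theta)-L^*\ge\alpha|\theta-\theta^*|^2/2$, this proves (14). ∎

*Proof of Theorem 4.2:* Put $n=(4,3)^T/5$ and $\tau=(-3,4)^T/5$, and use the coordinates $x=\tau^T\theta$, $y=n^T\theta$. Let $D_0\subset\{y\ge0\}$ be a convex body with a $C^2$ boundary that coincides with this half-plane near the origin. Let $L=y+|\theta|^2/2$. Then $G=n+\theta$, $\theta^*=0$, and every difference scheme is exact.

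Since the noise is symmetric, we may take $\Delta$ uniform on the two vectors $(1,\pm1)^T$. The pair $(\Delta^\perp,\Delta^\parallel)=(n^T\Delta,\tau^T\Delta)$ then equals $(7/5,1/5)$ or $(1/5,-7/5)$, and
$$E\Delta^\parallel\Delta^\perp=0,\qquad \lambda:=E\Delta^\parallel(\Delta^\perp)^2=21/125 .$$
A tentative step from $\theta$ is distributed as $s_kt\Delta$, where $t=z-\Delta^Tw$, $w=c_k(n+\theta)$, and $z$ has the law of the noise.

*Step 1—A Poisson Equation on the Half-Line:* Put $\eta=z\Delta^\perp$, and for $u\ge0$ define
$$\mathcal Af(u)=E\big[(f(u+\eta)-f(u))1_{u+\eta\ge0}\big],$$
$$\mu^\parallel(u)=E\big[z\Delta^\parallel1_{\eta>u}\big],\qquad \mu^\perp(u)=E\big[\eta1_{\eta>u}\big]>0 .$$
The operator $\mathcal A$ is symmetric with respect to Lebesgue measure. The functions $\mu^\parallel$ and $\mu^\perp$ are the components of the mean step at $y=s_ku$ when $w=0$, in units of $s_k$. Note that $\int\mu^\parallel=0$.

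Let $\mathcal X$ be the space of continuous $f$ with $e^{\omega u}f(u)\to0$, under the weighted supremum norm, and let $\mathcal X_0=\{f\in\mathcal X:\int f=0\}$. By symmetry, $\mathcal A$ maps $\mathcal X$ into $\mathcal X_0$.

*Lemma 4.2:* There is $\omega>0$ such that, for each $R$ and all sufficiently small $\varepsilon\ge0$, the map $\mathcal A:\mathcal X\to\mathcal X_0$ is invertible. The inverse is continuous in $\varepsilon$.

*Proof:* Since $\mathcal A$ is affine in $\varepsilon$, it suffices to treat $\varepsilon=0$. Let $\mathcal K$ be convolution with the density of $\eta$, restricted to the half-line, and let $Q(u)=P(u+\eta\ge0)\in[1/2,1)$. Then
$$-\mathcal A=Q(I-\mathcal K)-(1-Q)\mathcal K .$$
The last term is compact by the Arzelà–Ascoli theorem. After conjugation by $e^{\omega u}$, the symbol of $I-\mathcal K$ is
$$1-Ee^{\zeta\eta}=\frac{\zeta^2}{\zeta^2-1}\,\Omega(\zeta),\qquad \operatorname{Re}\zeta=\omega .$$
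The function $\Omega$ so defined is analytic in $|\operatorname{Re}\zeta|<1$, is positive on the imaginary axis, and tends to $1$ at infinity uniformly in this strip. For small $\omega$ it has positive real part on the line $\operatorname{Re}\zeta=\omega$. On that line the rational factor has winding number $\pm1$. By Theorem 5.2, $\mathcal A$ is a Fredholm operator on $\mathcal X$ of index $\pm1$.

Since $\eta$ has a positive density, the maximum principle shows that $\mathcal A$ is injective. Its range therefore has codimension one and equals $\mathcal X_0$. ∎

*Step 2—The Tilt of the Force:* Let $\phi\in\mathcal X$ solve $\mathcal A\phi=-\mu^\parallel$. In the half-plane, a step from $y=s_ku$ changes $x+s_k\phi(y/s_k)$ by $s_k(t\Delta^\parallel+J)$, where
$$J=\big(\phi(u+t\Delta^\perp)-\phi(u)\big)1_{u+t\Delta^\perp\ge0}-t\Delta^\parallel1_{u+t\Delta^\perp<0} .$$
The mean change is $s_k(-\tau^Tw+\Gamma(u,w))$, with $\Gamma=EJ$. By the choice of $\phi$, $\Gamma(u,0)=0$.

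We have $|J|\le Ce^{-\omega u}e^{C|t|}$, and $w$ only shifts the smooth density of $t$. So the first two $w$-derivatives of $\Gamma$ are $O(e^{-\omega u})$ for $|w|\le1$. Put $b(u)=n^T\nabla_w\Gamma(u,0)$. By dominated convergence, $b\in\mathcal X$. We claim that $R$ and $\varepsilon_0$ can be chosen so that
$$\int_0^\infty b(u)\,du\ne0. \tag{20}$$

Let $\Phi(u)=\int_0^u\phi$ and $\Psi(v)=E[\Delta^\perp\Phi(v\Delta^\perp)]+\lambda v^2/2$. Direct integration gives
$$\int_0^\infty J\,du=-\operatorname{sgn}(t)\,\Phi(|t|\Delta^\perp)+\Delta^\parallel\Delta^\perp t^21_{t<0}.$$
Substituting $t=z-\Delta^Tw$ and differentiating at $w=0$ in the direction $n$, we get
$$\int b=E\Psi'(|z|).$$
On the other hand, $\mathcal A$ maps the function $u\mapsto u$ to $\mu^\perp$. By symmetry,
$$0=\int u\,(\mathcal A\phi+\mu^\parallel)\,du=\int\phi\,\mu^\perp du+\int u\,\mu^\parallel du=\tfrac12E\big[|z|\Psi(|z|)\big].$$
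Hence $\int b=E[\Psi'(|z|)-|z|\Psi(|z|)]$. Since $\Psi(0)=0$, integration by parts shows that the standard normal component of $z$ contributes nothing to this expectation. With $\xi$ standard normal, we are left with
$$\int b=\varepsilon\,E\big[\Psi'(R|\xi|)-R|\xi|\Psi(R|\xi|)\big].$$
As $\varepsilon\to0$, $\phi$ converges in $\mathcal X$ to a function that does not depend on $R$. The last expectation therefore converges to $-\frac\lambda2R^3E|\xi|^3+O(R)$. Choosing first $R$ large and then $\varepsilon_0$ small proves (20).

*Step 3—The Bias:* Put $\vartheta=\int b\big/\int\mu^\perp\ne0$, and let $\psi\in\mathcal X$ solve $\mathcal A\psi=\vartheta\mu^\perp-b$. Define
$$F_k(\theta)=x+s_k\phi(y/s_k)+c_k\big(s_k\psi(y/s_k)-\vartheta y\big).$$
Write $\Xi_k=F_k(\theta_{k-1})$ and $u_k=n^T\theta_{k-1}/s_k$.

Theorem 2.1 applies to this problem. Hence we may compute increments as if $D_0$ were the half-plane. The error is $O_M(k^{-r})$ for every $r$, and we omit it. Since $s_kc_k=a_k$, the conditional mean increments of $x+s_k\phi$, of $s_k\psi$, and of $y$ at step $k$ are, respectively,
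$$a_kb(u_k)+a_kO\big(|\theta_{k-1}|+c_ke^{-\omega u_k}\big),$$
$$s_k(\vartheta\mu^\perp-b)(u_k)+a_kO(e^{-\omega u_k}),$$
$$s_k\mu^\perp(u_k)-a_k+a_kO\big(|\theta_{k-1}|+e^{-\omega u_k}\big). \tag{21}$$

The identity $Qf=\mathcal Kf-\mathcal Af$ and the integral defining $\Gamma$ show, in turn, that $\phi'$, $b'$, and $\psi'$ are $O(e^{-\omega u})$. Thus $|F_{k+1}-F_k|\le C(s_k+c_ky)/k$. Also $s_k=o(c_k)$, because $\gamma<1/2$. When the three increments are combined, the terms with $b$ and $\mu^\perp$ cancel, and we get
$$E(\Xi_{k+1}-\Xi_k\mid\theta_{k-1})=a_k\Big(\vartheta c_k+o(c_k)+O\big(|\theta_{k-1}|+c_ke^{-\omega u_k}\big)\Big). \tag{22}$$

Sum the expectation of (21) over $K\le k<2K$. As $y$ is bounded, this gives $K^{-1}\sum E\mu^\perp(u_k)=O(c_K)$. Since $\mu^\perp$ is positive and decreasing, it follows that
$$K^{-1}\sum_{K\le k<2K}Ee^{-\omega u_k}\to0. \tag{23}$$

Suppose that $E|\theta_k|=o(c_k)$. Then $E\Xi_k=o(c_k)$, because $|\Xi_k|\le C(|\theta_{k-1}|+s_k)$. Summing (22) over $K\le k<2K$ and using (23), we get $\vartheta\sum a_kc_k=o(c_K)$, which is false. This proves the first claim of (15), and also the second when $\gamma\le1/4$.

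Finally let $\gamma>1/4$, and suppose that $E|\theta_k|^2=O(k^{-1/2})$. Then $E\Xi_k^2=O(k^{-1/2})$, and (22) gives $E\,\Xi_k(\Xi_{k+1}-\Xi_k)=O(k^{-3/2})$. Hence
$$\sum_{K\le k<2K}E(\Xi_{k+1}-\Xi_k)^2=O(K^{-1/2}).$$
But $\Xi_{k+1}-\Xi_k=s_k(t\Delta^\parallel+J)$ up to a term that is $o(s_k)$ in $L_2$, and $EJ^2\le CEe^{-\omega u_k}$. By (23), the same sum is therefore at least a positive multiple of $Ks_K^2$, that is, of $K^{2\gamma-1}$. This contradicts $\gamma>1/4$. ∎

## Appendix

We collect here the notation and the standard results used above.

*Definition 5.1 (cf. [6]):* A sequence $(x_k)$ of random vectors is $M$-bounded if $\sup_k\|x_k\|_q<\infty$ for every finite $q\ge1$. We write $x_k=O_M(b_k)$ if $(x_k/b_k)$ is $M$-bounded.

*Lemma 5.1:* Let $q\ge2$, and let $X,Y\in L_q$ be random vectors with $E(Y\mid X)=0$. Then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$.

This is the well-known smoothness inequality of $L_q$. The function $t\mapsto\|X+tY\|_q^2$ has derivative zero at $t=0$, and by Hölder's inequality its second derivative is at most $2(q-1)\|Y\|_q^2$.

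For a probability density $\pi$, put $\operatorname{Ent}_\pi f^2=\int f^2\log(f^2/\|f\|^2)\,\pi$, where the norm is that of $L_2(\pi)$. Jensen's inequality gives, for bounded $W$,
$$\int Wf^2\pi\le\operatorname{Ent}_\pi f^2+\|f\|^2\log\int e^W\pi. \tag{24}$$

*Theorem 5.1 (Brascamp–Lieb and Bakry–Émery; cf. [2]):* Let $\pi$ be proportional to $e^{-U}$ on a convex body, and let the Hessian of $U$ be at least $\lambda I$ there, with $\lambda>0$. Then for smooth $f$,
$$\operatorname{Var}_\pi f\le\lambda^{-1}\|\nabla f\|^2,\qquad \operatorname{Ent}_\pi f^2\le2\lambda^{-1}\|\nabla f\|^2 .$$

*Theorem 5.2 (Krein [11]):* Let $\varphi\in L_1(\mathbb R)$, and suppose that the symbol $1-\int e^{i\xi t}\varphi(t)\,dt$ has no real zero. Then $f\mapsto f-\int_0^\infty\varphi(\cdot-v)f(v)\,dv$ is a Fredholm operator on the continuous functions on $[0,\infty)$ vanishing at infinity. Its index is minus the winding number of the symbol.
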